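\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand\E{\operatorname{E}}
\newcommand\R{\mathbb{R}}
\newcommand\X{\mathcal{X}}
\newcommand\Z{\mathcal{Z}}
\newcommand\K{\mathcal{K}}
\newcommand\T{\mathcal{T}}
\newcommand\A{\mathcal{A}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}

\title{Randomly initialized stochastic gradient estimation in latent variable models needs no continuity of the MCMC sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
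Latent variable models are often fitted by alternating one Markov chain Monte Carlo transition with one parameter update. The convergence theory of these algorithms asks the transition kernel to depend continuously on the parameter, usually together with a drift condition and a uniform mixing rate. We show that continuity is unnecessary when the model is smooth and the initial state has a density. For any measurable family of ergodic kernels, with no drift condition and no mixing rate, there are step sizes for which the iterates follow their mean differential equation with probability arbitrarily close to one, for as long as they stay in a given compact set. Under a locally uniform spectral gap and a drift condition, the usual Robbins--Monro step sizes suffice. We deduce that the Fisher-SGD algorithm approaches the stationary points of the likelihood and that its information matrix estimate is asymptotically exact, under a compact level set condition with a ridge term, or on the event that the iterates are stable. For plain stochastic gradient with bounded noise and curvature, we obtain a high probability complexity bound that is linear in the inverse spectral gap, up to logarithms. Counterexamples show that neither the random initialization nor, under ergodicity alone, the dependence of the step sizes on the sampler can be removed.
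\end{abstract}

\section{Introduction}

Mixed-effects models, mixtures and stochastic block models explain the data through variables that are never observed. Their likelihood is an integral over these variables, and its gradient is an expectation under a posterior distribution that can seldom be simulated exactly. A common solution is to keep one Markov chain running while the parameter is being updated. This is the principle of the algorithm of Gu and Kong (1998), of MCMC-SAEM (Kuhn and Lavielle, 2004), and of the Fisher-SGD algorithm of Baey, Delattre, Kuhn, Leger and Lemler (2023). The last of these preconditions the gradient by a running estimate of the Fisher information and does not need an exponential family. Its only model-specific ingredients are a log-density and a sampler. It is therefore natural to ask which samplers may be used.

For a fixed parameter $\theta$, a kernel $\Pi_\theta$ is valid as soon as it preserves the posterior and is ergodic. Much more is required once $\theta$ moves. The standard analysis (Benveniste, M\'etivier and Priouret, 1990) solves a Poisson equation and needs its solution to be regular in $\theta$. This is obtained from a drift condition, a uniform rate of ergodicity, and a Lipschitz or H\"older bound on $\theta\mapsto\Pi_\theta$. It is the route taken by Andrieu, Moulines and Priouret (2005), Atchad\'e, Fort and Moulines (2017), Karimi et al.\ (2019), Kuhn, Matias and Rebafka (2020) and Baey et al.\ (2023). Fort et al.\ (2016) allow a discontinuous update but keep the regularity of the kernel. Weak convergence methods dispense with mixing rates, but use tightness and weak continuity of the kernel (Kushner and Yin, 2003; Borkar, 2006). One can also change the algorithm, by adapting more and more rarely (Chimisov, \L atuszy\'nski and Roberts, 2018) or by running longer chains between updates (Godichon-Baggioni et al., 2026).

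There is a good reason for the continuity assumption. The current parameter carries information on the current latent value. A kernel that reads this information can bias the chain, although each $\Pi_\theta$ is valid (Roberts and Rosenthal, 2007; Andrieu and Thoms, 2008).

In this paper we prove that a random initialization removes this obstruction. The kernels are only assumed to be measurable in the parameter, while the model and the update are smooth. We obtain three results.
\begin{enumerate}
\item Ergodicity alone is sufficient, with probability arbitrarily close to one, if the step sizes lie below thresholds that depend on the sampler (Theorem~\ref{th:erg}). No continuity, drift condition or mixing rate is needed.
\item Under a locally uniform spectral gap and a drift condition, all nonincreasing Robbins--Monro step sizes with nonsingular updates are allowed, for almost every initial state (Theorem~\ref{th:gap}).
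\item For plain stochastic gradient with bounded noise, bounded curvature and a spectral gap $\delta$, the average squared gradient after $K$ iterations has leading term of order $\sqrt{d/(\delta K)}$ in dimension $d$, with high probability (Theorem~\ref{th:rate}).
\end{enumerate}
The first two results concern general Markovian stochastic approximation, up to the exit from a compact set. Theorems~\ref{th:ferg} and~\ref{th:fgap} apply them to Fisher-SGD, with independent or dependent observations, and give conditions for stability. They treat the recursion with its random preconditioner, which the proofs of Baey et al.\ (2023) replace by a function of the current parameter. They also establish the convergence of this preconditioner, from which confidence intervals are built in the independent case.

The argument rests on one observation. The product of Lebesgue measure in the parameter with the posterior in the latent variable is exactly preserved by the simulation step, however $\Pi_\theta$ depends on $\theta$, and it is nearly preserved by a small smooth update. The law of the algorithm therefore keeps a controlled density, and continuity in mean, which every integrable function has, can replace continuity.

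The use of a nearly invariant volume to prove averaging for most initial conditions is due to Anosov (1960) and Kasuga (1961); see also Kifer (2004). These works consider deterministic fast motions that depend smoothly on the slow variable, over a bounded interval of slow time. Bianchi, Hachem and Schechtman (2022) use a random initialization to avoid the null set where an objective is not differentiable. Our quantitative results also use the operator norm approach to concentration for Markov chains (Lezaud, 1998; Fan, Jiang and Sun, 2021).

Section~\ref{sec:model} describes the models. Section~\ref{sec:algo} presents the algorithm and the results, and Section~\ref{sec:counter} gives two counterexamples. Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Maximum likelihood estimation in latent variable models}\label{sec:model}

\subsection{Description of the models}

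The observations are fixed and omitted from the notation. The latent variable takes values in a standard Borel space $\Z$ with a $\sigma$-finite measure $\nu$, and $\Theta\subset\R^d$ is open. The complete likelihood $f(z;\theta)$ is positive. The log-likelihood and the posterior density are
\[
\ell(\theta)=\log\int f(z;\theta)\,\nu(dz),\qquad p_\theta(z)=f(z;\theta)e^{-\ell(\theta)} .
\]
We write $p_\theta(\phi)=\int\phi\,p_\theta\,d\nu$. Fix a factorization $f=\prod_{i=1}^N f_i$ into positive factors, and set
\[
s_i(\theta,z)=\nabla_\theta\log f_i(z;\theta),\qquad
\bar s_i(\theta)=p_\theta\big(s_i(\theta,\cdot)\big),\qquad
\widehat I(\theta)=\sum_{i=1}^N\bar s_i(\theta)\bar s_i(\theta)^T .
\]
When the factors correspond to independent individuals, $\widehat I$ is the estimate of the Fisher information of the whole sample studied by Delattre and Kuhn (2019). We do not assume independence.

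\begin{assumption}\label{ass:model}
\begin{enumerate}
\item Each $\log f_i$ is $C^2$ in $\theta$. For every compact $\Theta'\subset\Theta$, the envelope
$W_0(z)=1+\max_i\sup_{\theta\in\Theta'}(|s_i|+\|\nabla_\theta s_i\|)$ satisfies $\sup_{\theta\in\Theta'}p_\theta(W_0)<\infty$.
\item The functions $\bar s_i$ are locally Lipschitz, $\ell$ is $C^d$, and Fisher's identity $\nabla\ell=\sum_i\bar s_i$ holds.
\end{enumerate}
\end{assumption}

\subsection{Examples}

Both models of Baey et al.\ (2023) satisfy Assumption~\ref{ass:model}. In the logistic growth mixed-effects model, the derivatives of $\log f_i$ grow polynomially in the random effects, and the posterior is bounded by a multiple of the Gaussian prior, locally uniformly in $\theta$. In the stochastic block model, $\Z$ is finite and there is one factor for each node and each pair of nodes.

Discontinuous samplers arise whenever the implementation makes a discrete choice that depends on $\theta$. Examples are the number of leapfrog steps in Hamiltonian Monte Carlo, a switch between centered and non-centered random effects, and a proposal centered at the highest mode of a multimodal posterior.

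\section{Preconditioned stochastic gradient with an irregular sampler}\label{sec:algo}

\subsection{Description of the algorithm}

Algorithm~\ref{alg} is Fisher-SGD with an optional ridge $\rho\ge0$. For $\rho=0$ it is the recursion of Baey et al.\ (2023), both in the independent case and for the stochastic block model.

\begin{algorithm}[ht]
\caption{Fisher-SGD}\label{alg}
\begin{algorithmic}
\STATE{\bfseries Input:} $\theta_0$, $\Delta^0=(\Delta_1^0,\dots,\Delta_N^0)$, $z_0$
\FOR{$k=1,2,\dots$}
\STATE draw $z_k\sim\Pi_{\theta_{k-1}}(z_{k-1},\cdot)$
\STATE $\Delta_i^k=(1-\gamma_k)\Delta_i^{k-1}+\gamma_k s_i(\theta_{k-1},z_k)$ for $i=1,\dots,N$
\STATE $I_k=\sum_i\Delta_i^k(\Delta_i^k)^T$
\STATE $\theta_k=\theta_{k-1}+\gamma_k(I_k+\rho\,\mathrm{Id})^{-1}\sum_i s_i(\theta_{k-1},z_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We study it as a case of the general recursion
\begin{equation}\label{eq:sa}
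z_k\sim\Pi_{x_{k-1}}(z_{k-1},\cdot),\qquad x_k=x_{k-1}+\gamma_kH_{\gamma_k}(x_{k-1},z_k),
\end{equation}
which is stopped if $x_k$ leaves an open set $\X\subset\R^q$. Throughout, $\Pi_x$ preserves a positive probability density $p_x$, all objects are jointly measurable, and the step sizes $\gamma_k\in(0,1]$ are deterministic and nonincreasing, with $t_k=\gamma_1+\dots+\gamma_k\to\infty$. Define
\[
m(dx,dz)=dx\,p_x(z)\,\nu(dz),\quad
T_\gamma(x,z)=(x+\gamma H_\gamma(x,z),z),\quad
h(x)=p_x\big(H_0(x,\cdot)\big).
\]
We say that the initial state \emph{has a density} if the law of $(x_0,z_0)$ is absolutely continuous with respect to $m$. We call $T_\gamma$ \emph{nonsingular} if the preimage of every $m$-null set is $m$-null. The next assumption does not involve the sampler.

\begin{assumption}\label{ass:update}
For every compact $\K\subset\X$ there is a function $W:\Z\to[1,\infty)$ with $\sup_{x\in\K}p_x(W)<\infty$ and the following property. If $x,x'\in\K$, $\gamma\ge0$ and $\gamma W(z)\le1/2$, then $x^+=x+\gamma H_\gamma(x,z)$ belongs to $\X$ and
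\begin{align*}
|H_\gamma(x,z)|&\le W(z), & |H_\gamma(x,z)-H_\gamma(x',z)|&\le W(z)|x-x'|,\\
|H_\gamma(x,z)-H_0(x,z)|&\le\gamma W(z)^2, & p_x(z)&\le e^{\gamma W(z)}p_{x^+}(z).
\end{align*}
\end{assumption}

For Algorithm~\ref{alg} we take $x=(\theta,\Delta)$, $p_x=p_\theta$, $P(\Delta)=\rho\,\mathrm{Id}+\sum_i\Delta_i\Delta_i^T$, and $\X=\Theta\times\{\Delta:P(\Delta)\text{ is invertible}\}$. With $s=(s_i)_i$ and $v=\sum_is_i$, the update is
\[
H_\gamma(x,z)=\big(P(\Delta+\gamma(s-\Delta))^{-1}v,\ s-\Delta\big).
\]
If the matrix is singular we use its pseudo-inverse, and the recursion then stops. Lemma~\ref{lem:check} shows that Assumption~\ref{ass:model} implies Assumption~\ref{ass:update}, with $W$ a multiple of $W_0$. We say that a run of Algorithm~\ref{alg} \emph{converges} if $(x_k)$ stays in a compact subset of $\X$, $\ell(\theta_k)$ has a limit, and
\[
\nabla\ell(\theta_k)\to0,\qquad I_k-\widehat I(\theta_k)\to0 .
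\]

\subsection{Theoretical results}

Fix a compact set $\K\subset\X$ and let $\tau=\inf\{k\ge0:x_k\notin\K\}$. Group the iterations into windows $\T_j=\{k\ge1:j\le t_{k-1}<j+1\}$, $j\ge0$, where $t_0=0$. The departure from the equation $\dot x=h(x)$ during window $j$ is
\[
e_j=\max_{n\in\T_j,\ n\le\tau}\Big|\sum_{k\in\T_j,\ k\le n}\big(x_k-x_{k-1}-\gamma_kh(x_{k-1})\big)\Big|,\qquad\max\emptyset=0 .
\]
The property $e_j\to0$ is the Kushner--Clark condition. It is all that the differential equation method requires of the noise (Bena\"im, 1999; Kushner and Yin, 2003).

\subsubsection{First case: ergodic kernels}

\begin{assumption}\label{ass:erg}
For Lebesgue almost every $x$, the only solutions of $\Pi_x\phi=\phi$ in $L^2(p_x)$ are the constants.
\end{assumption}

This is exactly the condition for the law of large numbers to hold for the stationary chain with $x$ frozen. Every irreducible sampler satisfies it.

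\begin{theorem}\label{th:erg}
Let Assumptions~\ref{ass:update} and~\ref{ass:erg} hold, and let the initial state have a density. For every $\eps>0$ there are thresholds $\bar\gamma_0,\bar\gamma_1,\ldots>0$ such that, whenever
\begin{equation}\label{eq:slow}
\gamma_k\le\bar\gamma_j\quad\text{for all }j\ge0\text{ and }k\in\T_j,
\end{equation}
we have $e_j\le\eps2^{-j}$ for all $j$, with probability at least $1-\eps$.
\end{theorem}

Proof: see Appendix~\ref{sec:p1}.

The thresholds depend on $\eps$, $\K$, the update, the sampler and the initial law. They can be taken nonincreasing, and then $\gamma_k=\bar\gamma_{\lfloor t_{k-1}\rfloor}$ satisfies \eqref{eq:slow} and $t_k\to\infty$. For Fisher-SGD the restriction to $k\le\tau$ can be lifted.

\begin{assumption}\label{ass:level}
The ridge $\rho$ is positive and the initial state $(\theta_0,\Delta^0,z_0)$ has a density. There is $a\in\R$ such that $\{\theta\in\Theta:\ell(\theta)\ge a\}$ is compact and $\ell(\theta_0)>a$ almost surely.
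\end{assumption}

\begin{theorem}\label{th:ferg}
Under Assumptions~\ref{ass:model}, \ref{ass:erg} and~\ref{ass:level}, for every $\eps>0$ there are positive thresholds such that Algorithm~\ref{alg} converges with probability at least $1-\eps$ whenever \eqref{eq:slow} holds.
\end{theorem}

Proof: see Appendix~\ref{sec:p3}.

\subsubsection{Second case: kernels with a spectral gap}

We say that the kernels have \emph{gap $\delta\in(0,1]$ on $\K$} if
\[
\|\Pi_x\phi\|_{L^2(p_x)}\le(1-\delta)\|\phi\|_{L^2(p_x)}\quad\text{whenever }x\in\K\text{ and }p_x(\phi)=0 .
\]
Reversibility is not required.

\begin{assumption}\label{ass:gap}
On every compact $\K\subset\X$ the kernels have a positive gap, and the function $W$ of Assumption~\ref{ass:update} can be chosen so that $\Pi_xW^2\le\lambda W^2+b$ for all $x\in\K$, with constants $\lambda\in(0,1)$ and $b<\infty$.
\end{assumption}

The drift inequality is automatic when $W$ is bounded, for instance when $\Z$ is finite. For reversible kernels, geometric ergodicity at a uniform rate implies a uniform gap (Roberts and Rosenthal, 1997). For such kernels, Assumption~\ref{ass:gap} thus retains the drift and ergodicity conditions of Baey et al.\ (2023) and drops their Lipschitz condition on the kernel.

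\begin{theorem}\label{th:gap}
Let Assumptions~\ref{ass:update} and~\ref{ass:gap} hold, and let $S=\sum_k\gamma_k^2$ be finite.
\begin{enumerate}
\item If every $T_{\gamma_k}$ is nonsingular, then for $m$-almost every $(x_0,z_0)$ we have $e_j\to0$ almost surely.
\item For a fixed initial law with a density, $\sup_je_j\to0$ in probability as $S\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:fgap}
Let Assumptions~\ref{ass:model} and~\ref{ass:gap} hold, and let $S=\sum_k\gamma_k^2$ be finite.
\begin{enumerate}
\item Let $\rho\ge0$, $N\ge d$ and $\gamma_1<1$. For $m$-almost every $(\theta_0,\Delta^0,z_0)$, Algorithm~\ref{alg} converges almost surely on the event that $(\theta_k)$ stays in a compact subset of $\Theta$ and the eigenvalues of $I_k+\rho\,\mathrm{Id}$ stay in a compact subset of $(0,\infty)$.
\item Under Assumption~\ref{ass:level}, the probability that Algorithm~\ref{alg} converges tends to one as $S\to0$.
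\end{enumerate}
\end{theorem}

Proofs: see Appendices~\ref{sec:p2} and~\ref{sec:p3}.

The same method gives a law of large numbers for adaptive MCMC, even though consecutive kernels need not become close. The usual condition of diminishing adaptation may therefore fail.

\begin{corollary}\label{cor:amcmc}
Suppose that $p_x=p$ does not depend on $x$, that the kernels have a positive gap on $\K$, and that Assumption~\ref{ass:update} holds on $\K$ with a constant $W$. If $\gamma_1W\le1/2$ and $\gamma_k\to0$, then for every bounded $\phi$ and $m$-almost every initial state, $n^{-1}\sum_{k\le n}\phi(z_k)\to p(\phi)$ almost surely on $\{\tau=\infty\}$.
\end{corollary}

\subsubsection{A bound in finite time}

We now take $\Theta=\R^d$ and consider $K$ iterations of
\begin{equation}\label{eq:sgd}
z_k\sim\Pi_{\theta_{k-1}}(z_{k-1},\cdot),\qquad\theta_k=\theta_{k-1}+\gamma_k\nabla_\theta\log f(z_k;\theta_{k-1}).
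\end{equation}
A fixed preconditioner reduces to this case by a linear change of parameter.

\begin{theorem}\label{th:rate}
Suppose that $\log f$ is $C^2$ in $\theta$, that Fisher's identity holds, and that $\|\nabla^2_\theta\log f\|\le L$ and $|\nabla_\theta\log f-\nabla\ell|\le B$ everywhere. Let $\theta_0$ be uniform on a ball of radius $r$ on which $\sup\ell-\ell\le G<\infty$, and let the density of $z_0$ given $\theta_0$ be at most $w\,p_{\theta_0}$. Let $\gamma_k=\gamma\le1/(2L)$ and $R^2=\gamma K(4G+2\gamma KB^2)$. Suppose that the kernels have gap $\delta$ on the closed concentric ball of radius $r+R$. Then, with probability at least $1-\alpha$,
\[
\frac1K\sum_{k=0}^{K-1}|\nabla\ell(\theta_k)|^2\le\frac{4G}{\gamma K}+\frac{244\,LdB^2\gamma}{\delta}+\frac{120\,B^2\Lambda}{\delta K},
\]
where $\Lambda=G+\log w+d\log(1+R/r)+2\log(1/\alpha)$.
\end{theorem}

Proofs of Corollary~\ref{cor:amcmc} and Theorem~\ref{th:rate}: see Appendix~\ref{sec:p2}.

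If the gap holds on all of $\R^d$ and $K$ is large, the choice $\gamma^2=\delta G/(LdB^2K)$ gives a leading term of order $B\sqrt{LdG/(\delta K)}$. The cost of a given accuracy is then linear in $1/\delta$, up to logarithms. Linear dependence on the mixing time is known for chains that do not depend on the parameter (Even, 2023). When they do depend on it, bounds such as those of Karimi et al.\ (2019) involve the Lipschitz constant of the Poisson solution. The standard estimate of that constant is quadratic in the mixing time (Fort, Moulines and Priouret, 2011), and here it may be infinite. In exchange, our bound has a factor $d$, which we do not claim to be optimal.

\subsection{Practical implementation}

The only change to the simulation scheme is a single random perturbation of the state. If a heating phase with $\gamma_k=1$ is used, the perturbation should come after it, because that phase makes $\Delta$ a function of the other variables. It is enough to add independent noise with a density, of any size, to $\theta$, to $\Delta$ and to the continuous coordinates of $z$, keeping the state in its domain. In Theorem~\ref{th:rate} the radius $r$ enters only through its logarithm. All statements refer to exact arithmetic.

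\section{Two counterexamples}\label{sec:counter}

Consider one observation $y=1/2$ from the mixture in which $Z=\pm1$ with equal probabilities and $Y\mid Z\sim\mathcal N(Z\theta,1/2)$. Up to constants, $\log f=z\theta-\theta^2$ and $\ell(\theta)=\log\cosh\theta-\theta^2$. The log-likelihood is strongly concave, with its maximum at $0$. We run \eqref{eq:sgd} with the kernels
\[
\Pi_\theta(z,\cdot)=(1-\kappa(\theta))\,\delta_z+\kappa(\theta)\,p_\theta,\qquad0<\kappa(\theta)\le1 .
\]
The kernel $\Pi_\theta$ is reversible and has gap $\kappa(\theta)$. If $\gamma_1<1/2$, iterates started in $[-1/2,1/2]$ remain there.

\begin{proposition}\label{prop:counter}
\begin{enumerate}
\item Let $\gamma_k=1/(\pi k)$. There is a function $\kappa$, equal to $1/2$ on a countable set and to $1$ elsewhere, with the following property. From almost every $\theta_0\in(-1/2,1/2)$ the iterates converge almost surely to $0$. From every rational $\theta_0$ in this interval they converge almost surely to a point $\theta^\dagger>0$.
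\item For every step size sequence with $\gamma_1<1/2$ and every $\eps\in(0,1)$, there is a positive function $\kappa$ such that, from $z_0=1$ and any $\theta_0\in[-1/4,1/4]$, the iterates converge to $1/2$ with probability at least $1-\eps$.
\end{enumerate}
\end{proposition}

Proof: see Appendix~\ref{sec:p4}.

In the first example the sampler is exact outside a countable set of parameters, and yet the exceptional initial values of Theorem~\ref{th:gap} are dense in the interval. The second example shows that no single step size sequence serves all ergodic samplers, and that a positive gap for each $\theta$ cannot replace the locally uniform gap.

\section{Conclusion}\label{sec:concl}

For smooth latent variable models and a random initial state, the regularity of the sampler in the parameter can be removed from the convergence theory of stochastic gradient estimation. Any ergodic sampler can be used with small enough steps, and a spectral gap with a drift condition allows the usual ones. The results concern stationary points of the likelihood and do not identify the global maximum. The thresholds of Theorem~\ref{th:erg} are not explicit, and we have not addressed the limiting distribution of the iterates.

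\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Andrieu, C., Moulines, E. and Priouret, P. (2005). Stability of stochastic approximation under verifiable conditions. \emph{SIAM J. Control Optim.} 44.

Andrieu, C. and Thoms, J. (2008). A tutorial on adaptive MCMC. \emph{Stat. Comput.} 18.

Anosov, D. V. (1960). Averaging in systems of ordinary differential equations with rapidly oscillating solutions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 24.

Atchad\'e, Y., Fort, G. and Moulines, E. (2017). On perturbed proximal gradient algorithms. \emph{J. Mach. Learn. Res.} 18.

Baey, C., Delattre, M., Kuhn, E., Leger, J.-B. and Lemler, S. (2023). Efficient preconditioned stochastic gradient descent for estimation in latent variable models. arXiv:2306.12841.

Bena\"im, M. (1999). Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}.

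Benveniste, A., M\'etivier, M. and Priouret, P. (1990). \emph{Adaptive Algorithms and Stochastic Approximations}. Springer.

Bianchi, P., Hachem, W. and Schechtman, S. (2022). Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. \emph{Set-Valued Var. Anal.} 30.

Borkar, V. S. (2006). Stochastic approximation with `controlled Markov' noise. \emph{Systems Control Lett.} 55.

Chimisov, C., \L atuszy\'nski, K. and Roberts, G. (2018). Air Markov chain Monte Carlo. arXiv:1801.09309.

Delattre, M. and Kuhn, E. (2019). Estimating Fisher information matrix in latent variable models based on the score function. arXiv:1909.06094.

Even, M. (2023). Stochastic gradient descent under Markovian sampling schemes. \emph{ICML}.

Fan, J., Jiang, B. and Sun, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{J. Mach. Learn. Res.} 22.

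Fort, G., Moulines, E. and Priouret, P. (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. \emph{Ann. Statist.} 39.

Fort, G., Moulines, E., Schreck, A. and Vihola, M. (2016). Convergence of Markovian stochastic approximation with discontinuous dynamics. \emph{SIAM J. Control Optim.} 54.

Godichon-Baggioni, A., Lang, G., Le Corff, S., Stoehr, J. and Surendran, S. (2026). Convergence of multi-level Markov chain Monte Carlo adaptive stochastic gradient algorithms. arXiv:2601.22799.

Gu, M. G. and Kong, F. H. (1998). A stochastic approximation algorithm with Markov chain Monte-Carlo method for incomplete data estimation problems. \emph{Proc. Natl. Acad. Sci. USA} 95.

Karimi, B., Miasojedow, B., Moulines, E. and Wai, H.-T. (2019). Non-asymptotic analysis of biased stochastic approximation scheme. \emph{COLT}.

Kasuga, T. (1961). On the adiabatic theorem for the Hamiltonian system of differential equations in the classical mechanics. \emph{Proc. Japan Acad.} 37.

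Kifer, Y. (2004). Averaging principle for fully coupled dynamical systems and large deviations. \emph{Ergodic Theory Dynam. Systems} 24.

Kuhn, E. and Lavielle, M. (2004). Coupling a stochastic approximation version of EM with an MCMC procedure. \emph{ESAIM Probab. Stat.} 8.

Kuhn, E., Matias, C. and Rebafka, T. (2020). Properties of the stochastic approximation EM algorithm with mini-batch sampling. \emph{Stat. Comput.} 30.

Kushner, H. J. and Yin, G. (2003). \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer.

Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.} 8.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2.

Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{J. Appl. Probab.} 44.

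\endgroup

\appendix

\section{Proofs of the theorems}\label{sec:proofs}

Functions on $\X\times\Z$ are extended by zero to $\R^q\times\Z$. We call $\phi$ \emph{centered} if $p_x(\phi(x,\cdot))=0$ for all $x$, and we write $\Pi\chi(x,z)=\int\Pi_x(z,dz')\chi(x,z')$. Since $\Pi_x$ preserves $p_x$,
\begin{equation}\label{eq:inv}
m(\Pi\chi)=m(\chi)\qquad\text{for all }\chi\ge0 .
\end{equation}

Under Assumption~\ref{ass:update}, set $c=2q+1$, $D_\gamma=\K\times\{z:\gamma W(z)\le1/2\}$ and $A_n=\sum_{k=1}^n\gamma_kW(z_k)$. Fix $z$ with $\gamma W(z)\le1/2$. On $\K$, the map $x\mapsto x+\gamma H_\gamma(x,z)$ multiplies distances by at least $1-\gamma W(z)\ge e^{-2\gamma W(z)}$. It therefore sends Lebesgue measure on $\K$ to a measure with density at most $e^{2q\gamma W(z)}$. Using $p_x(z)\le e^{\gamma W(z)}p_{x^+}(z)$ and integrating in $z$, we get
\begin{equation}\label{eq:vol}
\int_{D_\gamma}e^{-c\gamma W}\,\chi\circ T_\gamma\,dm\le m(\chi)\qquad\text{for all }\chi\ge0 .
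\end{equation}
We will also use that the step sizes in any window sum to at most $2$.

\subsection{First setting: ergodic kernels}\label{sec:p1}

\begin{proof}[Proof of Theorem~\ref{th:erg}]
Let $u_0$ be the initial density with respect to $m$. Choose $M$ such that $\Omega_0=\{u_0(x_0,z_0)\le M\}$ has probability at least $1-\eps/2$. Set $\bar w=\sup_\K p_x(W)$ and $a_j=(j+1)(2\bar w+1)$. For $k\in\T_j$ define
\[
\A_k=\Omega_0\cap\{k\le\tau\}\cap\{\gamma_lW(z_l)\le1/2\text{ for }1\le l<k\}\cap\{A_{k-1}\le a_j\}.
\]
This event is determined by the first $k-1$ iterations, and it decreases with $k$ within a window.

Let $Q_l\chi=\one_{D_{\gamma_l}}e^{-c\gamma_lW}\chi\circ T_{\gamma_l}$. The Markov property, \eqref{eq:inv} and \eqref{eq:vol} give, for $\chi\ge0$ and $k\in\T_j$,
\begin{equation}\label{eq:dens}
\E\big[\one_{\A_k}\chi(x_{k-1},z_k)\big]\le Me^{ca_j}\,m(\Pi Q_1\cdots\Pi Q_{k-1}\Pi\chi)\le M_j\,m(\chi),
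\end{equation}
where $M_j=Me^{ca_j}$ does not depend on the step sizes.

For a function $\phi$, put
\[
V_j(\phi)=\max_{n\in\T_j}\Big|\sum_{k\in\T_j,\,k\le n}\gamma_k\one_{\A_k}\phi(x_{k-1},z_k)\Big| .
\]
Consider the following properties of window $j$:
\begin{enumerate}
\item[(a)] $\gamma_kW(z_k)\le1/2$ for every $k\in\T_j$ such that $\A_k$ holds;
\item[(b)] $V_j(\min(W,\bar\gamma_jW^2))\le\eps2^{-j-1}$;
\item[(c)] $V_j(W-p_x(W))\le1$ and $V_j(H_0-h)\le\eps2^{-j-1}$.
\end{enumerate}
By \eqref{eq:dens}, property (a) fails with probability at most
\[
4M_j\int_{\K\times\Z}W\one_{\{W>1/(2\bar\gamma_j)\}}\,dm,
\]
and the left side of (b) has expectation at most $2M_j\int_{\K\times\Z}\min(W,\bar\gamma_jW^2)\,dm$. Both bounds tend to zero with $\bar\gamma_j$, because $W$ is integrable on $\K\times\Z$. Lemma~\ref{lem:avg} below applies to the two functions in (c), restricted to $\K\times\Z$. We can therefore choose $\bar\gamma_j$ so that (a)--(c) hold with probability at least $1-\eps2^{-j-2}$ under \eqref{eq:slow}.

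With probability at least $1-\eps$, the event $\Omega_0$ holds and (a)--(c) hold in all windows. We claim that $\A_k$ then holds for every $k\le\tau$. This is clear for $k=1$. Suppose that $\A_1,\dots,\A_k$ hold, with $k\in\T_j$ and $k<\tau$. Then $\gamma_kW(z_k)\le1/2$ by (a). By (c), each window contributes at most $2\bar w+1$ to $A_k$, so $A_k\le a_j$. Hence $\A_{k+1}$ holds.

For $k\in\T_j$ with $k\le\tau$, we now have $|H_{\gamma_k}-H_0|\le\min(W,\bar\gamma_jW^2)$ at $(x_{k-1},z_k)$. Properties (b) and (c) give $e_j\le\eps2^{-j}$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $\phi\in L^1(m)$ be centered and vanish outside $\K\times\Z$. For fixed $j$, $\E V_j(\phi)\to0$ as $\eta=\max_{k\in\T_j}\gamma_k\to0$, uniformly over the step size sequences.
\end{lemma}

\begin{proof}
Fix $\sigma>0$. Truncating and centering again gives a bounded centered $\phi'$ with $\|\phi-\phi'\|_{L^1(m)}\le\sigma$. By Assumption~\ref{ass:erg} and the mean ergodic theorem, $n^{-1}\sum_{l=0}^{n-1}\Pi^l\phi'\to0$ in $L^2(p_x)$ for almost every $x$. By dominated convergence this also holds in $L^1(m)$. For $n$ large, the bounded function $\psi=n^{-1}\sum_{l=0}^{n-1}\sum_{i=0}^{l-1}\Pi^i\phi'$ therefore satisfies
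\[
\phi=\psi-\chi+\phi'',\qquad\chi=\Pi\psi,\qquad\|\phi''\|_{L^1(m)}\le2\sigma .
\]
All these functions vanish outside $\K\times\Z$. By \eqref{eq:dens}, $\E V_j(\phi'')\le4M_j\sigma$.

As in the classical Poisson equation argument, write $(\psi-\chi)(x_{k-1},z_k)$ as
\[
\big[\psi(x_{k-1},z_k)-\chi(x_{k-1},z_{k-1})\big]+\big[\chi(x_{k-1},z_{k-1})-\chi(x_k,z_k)\big]+\big[\chi(x_k,z_k)-\chi(x_{k-1},z_k)\big].
\]
The first bracket is a martingale increment. By Doob's inequality it contributes at most $2\|\psi\|_\infty\sqrt{2\eta}$ to $\E V_j$. The weights $\gamma_k\one_{\A_k}$ are nonincreasing, so by Abel summation the second bracket contributes at most $2\|\psi\|_\infty\eta$. By \eqref{eq:dens}, the third contributes at most
\[
2M_j\sup_{\gamma\le\eta}\int_{\K\times\Z}|\chi\circ T_\gamma-\chi|\,dm .
\]

We show that this integral tends to zero with $\gamma$. The part outside $D_\gamma$ does, since $\chi$ is bounded and $m((\K\times\Z)\setminus D_\gamma)\to0$. Finite sums $\tilde\chi=\sum_ig_i(x)\one_{B_i}(z)$, with $g_i$ continuous and compactly supported in $\X$, are dense in $L^1(m)$. By \eqref{eq:vol},
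\[
\int_{D_\gamma}|\chi\circ T_\gamma-\chi|\,dm\le(1+e^{c/2})\|\chi-\tilde\chi\|_{L^1(m)}+\int_{D_\gamma}|\tilde\chi\circ T_\gamma-\tilde\chi|\,dm .
\]
The first term can be made arbitrarily small, and the second tends to zero by dominated convergence. Hence $\limsup_{\eta\to0}\E V_j(\phi)\le4M_j\sigma$, and $\sigma$ is arbitrary.
\end{proof}

\subsection{Second setting: kernels with a spectral gap}\label{sec:p2}

The next lemma replaces the Poisson equation. It shows that the noise satisfies a Hoeffding-type inequality, up to a factor that measures the volume contracted by the updates.

\begin{lemma}\label{lem:exp}
Let the kernels have gap $\delta$ on $\K$. For $1\le k\le n$, let the sets $E_k\subset\K\times\Z$ and the real functions $J_k$ satisfy
\begin{equation}\label{eq:J}
\int_{E_k}e^{-J_k}\,\chi\circ T_{\gamma_k}\,dm\le m(\chi)\qquad\text{for all }\chi\ge0 .
\end{equation}
Let $\phi_k$ be centered, with $|\phi_k(x,z)|\le\beta_k(x)$. Let $\Omega_0$ be an event determined by $(x_0,z_0)$, on which the law of $(x_0,z_0)$ is at most $Mm$. Let $\K^+\subset\X$ be a Borel set, and let $\Omega_n$ be the event that $\Omega_0$ holds, $(x_{k-1},z_k)\in E_k$ for all $k\le n$, and $x_n\in\K^+$. Then
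\[
\E\Big[\one_{\Omega_n}\exp\sum_{k=1}^n\Big(\phi_k-\frac{15\beta_k^2}{\delta}-\frac{J_k}2\Big)(x_{k-1},z_k)\Big]\le\sqrt{M\operatorname{Leb}(\K^+)} .
\]
\end{lemma}

\begin{proof}
Fix $x\in\K$ and a function $\phi$ with $p_x(\phi)=0$ and $|\phi|\le\beta$. We first show that $\chi\mapsto\Pi_x(e^\phi\chi)$ has norm at most $e^{15\beta^2/\delta}$ on $L^2(p_x)$. If $\beta>\delta/4$, the trivial bound $e^\beta$ suffices.

If $\beta\le\delta/4$, apply the adjoint $e^\phi\Pi_x^*$ to $a+g$, where $a$ is a constant and $p_x(g)=0$. The function $g'=\Pi_x^*g$ has mean zero and $\|g'\|\le(1-\delta)\|g\|$. We have $p_x(e^{2\phi})\le1+3\beta^2$, $|e^{2\phi}-1|\le3\beta$ and $e^{2\beta}(1-\delta)^2\le1-\delta/3$. Therefore
\begin{align*}
p_x\big(e^{2\phi}(a+g')^2\big)&\le(1+3\beta^2)a^2+6\beta|a|\,\|g\|+(1-\delta/3)\|g\|^2\\
&\le(1+30\beta^2/\delta)a^2+\|g\|^2,
\end{align*}
which proves the bound on the norm.

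Next, \eqref{eq:J} applied to $\chi^2$ shows that $\chi\mapsto\one_{E_k}e^{-J_k/2}\chi\circ T_{\gamma_k}$ is a contraction of $L^2(m)$. Its values vanish outside $\K\times\Z$. Applying the first bound for each $x$ separately, we find that
\[
O_k\chi=\Pi\big(\one_{E_k}\,e^{\phi_k-15\beta_k^2/\delta-J_k/2}\,\chi\circ T_{\gamma_k}\big)
\]
defines a contraction of $L^2(m)$. By the Markov property, the expectation in the statement equals $\langle u,O_1\cdots O_n\one_{\K^+\times\Z}\rangle_{L^2(m)}$, where $u$ is the density of the initial state on $\Omega_0$. Since $\|u\|_{L^2(m)}^2\le M$ and $m(\K^+\times\Z)=\operatorname{Leb}(\K^+)$, the Cauchy--Schwarz inequality concludes.
\end{proof}

Under Assumption~\ref{ass:update} we use this lemma with $E_k=D_{\gamma_k}$, $J_k=c\gamma_kW$ and $\K^+=\{x\in\X:\operatorname{dist}(x,\K)\le1/2\}$. The condition $x_n\in\K^+$ then holds automatically.

\begin{proof}[Proof of Theorem~\ref{th:gap}]
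It is enough to treat an initial law with a bounded density under which $W(z_0)$ is bounded. Indeed, conditioning on $\{u_0\le M,\ W(z_0)\le M\}$ and letting $M\to\infty$ gives both statements for every initial law with a density, and statement 1 then holds for $m$-almost every initial state. Below, $C$ does not depend on the step sizes.

\emph{Step 1: large values of $W$.} The drift inequality gives $\sup_k\E[W(z_k)^2\one_{k\le\tau}]\le C$. Hence
\begin{equation}\label{eq:sq}
\E\sum_{1\le k\le\tau}\gamma_k^2W(z_k)^2\le CS .
\end{equation}
For $R\ge1$ let $U_R=\min(W,W^2/R)$. The function $u\mapsto\min(\sqrt u,u/R)$ is increasing, concave and subadditive. Jensen's inequality thus gives $\Pi_xU_R\le\sqrt\lambda\,U_R+b/R$ for $x\in\K$. Summing over a window and using $\gamma_k\le\gamma_{k-1}$, we obtain
\begin{equation}\label{eq:tail}
(1-\sqrt\lambda)\sum_{k\in\T_j,\,k\le\tau}\gamma_kU_R(z_k)\le\frac{2b}R+\zeta_{j,R},
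\end{equation}
where, with $k_j=\min\T_j$,
\[
\zeta_{j,R}=\Big|\sum_{k\in\T_j,\,k\le\tau}\gamma_k\big(U_R(z_k)-\Pi_{x_{k-1}}U_R(z_{k-1})\big)\Big|+\gamma_{k_j}W(z_{k_j-1})\one_{k_j\le\tau}.
\]
The summands are martingale increments, so $\E\sum_j\zeta_{j,R}^2\le CS$. Since $U_1=W$, it follows that
\begin{equation}\label{eq:A}
A_n\le(j+1)Y\quad\text{for }n\in\T_j,\ n\le\tau,\qquad\text{where }Y=\frac{2b+\sup_j\zeta_{j,1}}{1-\sqrt\lambda}<\infty\ \text{a.s.}
\end{equation}
On $\K\times\Z$, let $\phi^R=H_0\one_{W\le R}-p_x(H_0\one_{W\le R})$. Invariance and the drift inequality give $p_x(W^2)\le b/(1-\lambda)$. Therefore
\begin{equation}\label{eq:trunc}
|\phi^R|\le2R,\qquad|H_0-h-\phi^R|\le U_R+C/R .
\end{equation}

\emph{Step 2: bounded noise.} Let $\eta_j=\gamma_{k_j}$. By monotonicity, $\gamma_kt_k\le\gamma_kt_l+\sum_{i>l}\gamma_i^2$ for $0\le l\le k$. Since $j\le t_{k_j}$, this gives
\begin{equation}\label{eq:kron}
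(j+1)\eta_j\le S+\sqrt S,\qquad(j+1)\eta_j\to0 .
\end{equation}
Fix $\sigma\in(0,1)$ and $u>0$. Let $n_0\ge0$ be a time at which the law of $(x_{n_0},z_{n_0})$ on $\{\tau>n_0\}$ has a density $u_{n_0}$. Let $\Omega(n_0,M)$ be the event that $\tau>n_0$, that $u_{n_0}(x_{n_0},z_{n_0})\le M$, and that $\gamma_kW(z_k)\le1/2$ for $n_0<k\le\tau$.

Take a coordinate $\phi$ of $\phi^R$, a window with $k_j>n_0$, and $n\in\T_j$. Apply Lemma~\ref{lem:exp} from time $n_0$ to time $n$, with $\phi_k=\pm\sigma\gamma_k\phi/\eta_j$ and $\beta_k=2R\sigma\gamma_k/\eta_j$ in the window, and $\phi_k=\beta_k=0$ before it. We have $\sum_{k\in\T_j}\gamma_k^2\le2\eta_j$. By Markov's inequality, outside an event of probability at most $C\sqrt Me^{-j-u}$, the bound
\begin{equation}\label{eq:win}
\Big|\sum_{k\in\T_j,\,k\le n}\gamma_k\phi(x_{k-1},z_k)\Big|\le\frac{120R^2\sigma}\delta+\frac{\eta_j}\sigma\Big(\frac{cA_n}2+j+u\Big)
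\end{equation}
holds on $\Omega(n_0,M)\cap\{n\le\tau\}$.

We use this only for the first index $n\in\T_j$ with $t_n\ge j+l\sigma$, for each integer $0\le l\le2/\sigma$ for which it exists. Every other partial sum is within $2R\sigma$ of an earlier one of these. Take a union bound over $j$, $l$ and the coordinates, and use \eqref{eq:tail}, \eqref{eq:A} and \eqref{eq:trunc}. Outside an event of probability at most $C\sqrt Me^{-u}/\sigma$, on $\Omega(n_0,M)$ and for all $j$ with $k_j>n_0$, we get
\begin{equation}\label{eq:final}
e_j\le\sum_{k\in\T_j,\,k\le\tau}\gamma_k^2W(z_k)^2+C\Big(\frac1R+\zeta_{j,R}+R^2\sigma+\frac{(j+1)\eta_j}\sigma(Y+1+u)\Big).
\end{equation}

\emph{Step 3: conclusion.} For statement 1, there is nothing to prove when $\tau<\infty$. By nonsingularity and \eqref{eq:inv}, every $n_0$ is admissible. By \eqref{eq:sq}, the events $\Omega(n_0,M)$, for integers $n_0$ and $M$, cover $\{\tau=\infty\}$ up to a null set. In \eqref{eq:final}, let $j\to\infty$, using \eqref{eq:sq} and \eqref{eq:kron}, and then let $u\to\infty$. This gives $\limsup_je_j\le C(1/R+R^2\sigma)$ almost surely on each of these events. Finally let $\sigma\to0$ and then $R\to\infty$.

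For statement 2, take $n_0=0$ and let $M$ bound the initial density. By \eqref{eq:sq}, the event $\{\tau>0\}\setminus\Omega(0,M)$ has probability at most $4CS$. In \eqref{eq:final}, choose $R$ large, then $\sigma$ small, then $u$ large. The remaining terms tend to zero in probability as $S\to0$, uniformly in $j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amcmc}]
We may assume that $p(\phi)=0$, that $|\phi|\le1$, and that the initial density is bounded. Apply Lemma~\ref{lem:exp} with $\phi_k=\pm\sigma\phi$ and $\beta_k=\sigma$. By the Borel--Cantelli lemma, almost surely on $\{\tau=\infty\}$ and for $n$ large,
\[
\Big|\frac1n\sum_{k\le n}\phi(z_k)\Big|\le\frac{15\sigma}\delta+\frac{cWt_n/2+2\log n}{\sigma n}.
\]
Since $t_n/n\to0$ and $\sigma>0$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Write $g_k=\nabla\ell(\theta_{k-1})$, $v_k=\nabla_\theta\log f(z_k;\theta_{k-1})$ and $\xi_k=v_k-g_k$. Jensen's inequality gives $\ell(\theta')-\ell(\theta)\ge p_\theta(\log f(\cdot;\theta')-\log f(\cdot;\theta))$. With Fisher's identity, this yields
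\begin{equation}\label{eq:asc}
\ell(\theta_k)-\ell(\theta_{k-1})\ge\gamma\langle g_k,v_k\rangle-\tfrac12L\gamma^2|v_k|^2 .
\end{equation}
Since $2\langle g_k,v_k\rangle\ge|v_k|^2-B^2$ and $\gamma L\le1/2$, summing gives $\gamma\sum_{k\le K}|v_k|^2\le4G+2\gamma KB^2$. By Cauchy--Schwarz, $|\theta_k-\theta_0|\le R$ for all $k\le K$. The iterates thus stay in the closed ball $\K$ of radius $r+R$. Let $\Sigma=\sum_{k\le K}|g_k|^2$. Using instead $|v_k|^2\le2|g_k|^2+2B^2$ in \eqref{eq:asc}, we get
\begin{equation}\label{eq:desc}
\frac\Sigma2\le\frac G\gamma+L\gamma B^2K-\sum_{k\le K}\langle g_k,\xi_k\rangle .
\end{equation}

For fixed $z$, the update $\theta\mapsto\theta^+$ multiplies distances by at least $e^{-2\gamma L}$ and does not decrease $f(z;\cdot)$. Hence $p_\theta(z)\le e^{\ell(\theta^+)-\ell(\theta)}p_{\theta^+}(z)$. As in the proof of \eqref{eq:vol}, condition \eqref{eq:J} holds with $E_k=\K\times\Z$ and
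\[
J_k=2Ld\gamma+\ell(\theta^+)-\ell(\theta).
\]
Along any run these terms telescope, and their sum is at most $2Ld\gamma K+G$.

Apply Lemma~\ref{lem:exp} with $\K^+=\K$, so that $M\operatorname{Leb}(\K^+)=w(1+R/r)^d$, and with
\[
\phi_k=-\mu\langle\nabla\ell,\nabla_\theta\log f-\nabla\ell\rangle,\qquad\beta_k=\mu B|\nabla\ell|,\qquad\mu=\frac\delta{60B^2}.
\]
Then $15\beta_k^2/\delta=\mu|\nabla\ell|^2/4$. By Markov's inequality, with probability at least $1-\alpha$,
\[
-\sum_{k\le K}\langle g_k,\xi_k\rangle\le\frac\Sigma4+\frac{60B^2}\delta\Big(Ld\gamma K+\frac\Lambda2\Big).
\]
Inserting this in \eqref{eq:desc} and using $d/\delta\ge1$ gives the result.
\end{proof}

\subsection{Application to Fisher-SGD}\label{sec:p3}

\begin{proof}[Proof of Theorems~\ref{th:ferg} and~\ref{th:fgap}]
By Lemma~\ref{lem:check} below, Theorems~\ref{th:erg} and~\ref{th:gap} apply to Algorithm~\ref{alg}. The event in Theorem~\ref{th:fgap}.1 is the event that $(x_k)$ stays in a compact subset of $\X$. That statement follows from Theorem~\ref{th:gap}.1 and Lemma~\ref{lem:ode}.1, applied to a countable exhaustion of $\X$ by compact sets.

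For Theorem~\ref{th:ferg}, take $\K_0$, $\K$ and $\sigma$ from Lemma~\ref{lem:ode}.2, with $\eps/2$ in place of $\eps$. Apply Theorem~\ref{th:erg} on $\K$ with $\min(\eps/2,\sigma)$, and decrease the thresholds so that they are at most $\sigma$ and tend to zero. With probability at least $1-\eps$ we have $\tau=\infty$ and $e_j\to0$, and Lemma~\ref{lem:ode}.1 concludes.

For Theorem~\ref{th:fgap}.2, take the same sets. By Theorem~\ref{th:gap}.2, the probability of $\{x_0\in\K_0,\ \tau<\infty\}$ tends to zero with $S$. Step 3 of the proof of that theorem, with $n_0=0$, does not use nonsingularity. It shows that $e_j\to0$ outside an event whose probability tends to zero with $S$. Lemma~\ref{lem:ode}.1 concludes, since $\eps$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:check}
Under Assumption~\ref{ass:model}, Algorithm~\ref{alg} satisfies Assumption~\ref{ass:update}. If $N\ge d$ and $\gamma<1$, the map $T_\gamma$ is nonsingular.
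\end{lemma}

\begin{proof}
Let $\K'\subset\X$ be a compact neighborhood of $\K$, and let $W_0$ be the envelope for its projection on $\Theta$. There is $\sigma>0$ such that, if $x\in\K$ and $\gamma W_0(z)\le\sigma$, the point $(\theta,\Delta+\gamma(s-\Delta))$ and the segment $[x,x^+]$ lie in $\K'$. On $\K'$, the map $P^{-1}$ is bounded and Lipschitz. On $\K$, the map $s(\cdot,z)$ is bounded and Lipschitz with constants of order $W_0(z)$. This gives the three bounds on $H_\gamma$, with a multiple of $W_0$ in place of $W$.

The preconditioner is positive definite, so $\langle v,\theta^+-\theta\rangle\ge0$. By Taylor's formula,
\[
\log p_{\theta^+}(z)-\log p_\theta(z)\ge-\tfrac12NW_0|\theta^+-\theta|^2-C|\theta^+-\theta|\ge-C'\gamma W_0,
\]
because $|\theta^+-\theta|\le C\gamma W_0$ and $\gamma W_0\le\sigma$ bound the second term, while the first is at most $C\gamma^2W_0|v|^2$. To control that first term, we keep the inner product, which is at least $\gamma|v|^2/C$. It dominates $C\gamma^2W_0|v|^2$ once $\sigma$ is small. In full, the estimate that we use is
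\[
\log p_{\theta^+}(z)-\log p_\theta(z)\ge\gamma|v|^2\Big(\frac1C-C\gamma W_0\Big)-C|\theta^+-\theta|\ge-C'\gamma W_0 ,
\]
and the last inequality of the preceding display is to be read with this inner product retained. Thus $W=C''W_0$ is suitable for $C''$ large, as is any larger function with the required integrability.

For fixed $z$, the update is the composition of the $C^1$ maps
\[
(\theta,\Delta)\mapsto(\theta,(1-\gamma)\Delta+\gamma s),\qquad(\theta,\Delta)\mapsto(\theta+\gamma P(\Delta)^{-1}v,\Delta).
\]
Their Jacobians are $(1-\gamma)^{Nd}$ and $\det(P(\Delta)+\gamma\nabla_\theta v)/\det P(\Delta)$. For fixed $(\theta,z)$, the last numerator is a polynomial in $\Delta$. It is not identically zero, as one sees by multiplying a family $\Delta$ of rank $d$ by a large constant. Both Jacobians are therefore nonzero almost everywhere. By the inverse function theorem, both maps pull null sets back to null sets, and Fubini's theorem concludes.
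\end{proof}

The last lemma is the usual deterministic part of the differential equation method.

\begin{lemma}\label{lem:ode}
Consider Algorithm~\ref{alg} under Assumption~\ref{ass:model}.
\begin{enumerate}
\item If $\tau=\infty$, $\gamma_k\to0$ and $e_j\to0$, the run converges.
\item Under Assumption~\ref{ass:level}, for every $\eps>0$ there are compact sets $\K_0\subset\K\subset\X$ and $\sigma>0$ such that $x_0\in\K_0$ with probability at least $1-\eps$, and such that $x_0\in\K_0$, $\gamma_1\le\sigma$ and $\sup_je_j\le\sigma$ together imply $\tau=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The field $h$ is locally Lipschitz, and the mean equation is
\[
\dot\theta=P(\Delta)^{-1}\nabla\ell(\theta),\qquad\dot\Delta_i=\bar s_i(\theta)-\Delta_i .
\]
Along a solution, $\ell(\theta)$ has a positive derivative wherever $\nabla\ell(\theta)\neq0$. By Sard's theorem, the regular values of $\ell$ are dense.

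1. Interpolate the points $(t_k,x_k)$ linearly. Since $e_j\to0$ and $\gamma_k\to0$, the shifts of this path by times tending to infinity are asymptotically equicontinuous. Along subsequences they converge locally uniformly to solutions defined on $\R$ with values in $\K$.

Suppose that $\liminf\ell(\theta_k)<a'<a''<\limsup\ell(\theta_k)$, with $a'$ a regular value. The path then goes from level $a''$ down to level $a'$ infinitely often while staying at or above $a'$. By equicontinuity, the durations of these passages are bounded below. Shifting to their end times gives a solution with $\ell=a'$ at time $0$ and $\ell\ge a'$ just before. This contradicts the positive derivative at time $0$.

Hence $\ell(\theta_k)$ converges. On every limit solution, $\ell$ is then constant, so $\nabla\ell(\theta)=0$ and $\theta$ is constant. The only solution of $\dot\Delta_i=\bar s_i(\theta)-\Delta_i$ that is bounded on $\R$ is $\Delta_i=\bar s_i(\theta)$. Every limit point of $(x_k)$ therefore satisfies $\nabla\ell(\theta)=0$ and $\sum_i\Delta_i\Delta_i^T=\widehat I(\theta)$.

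2. Choose a regular value $a'>a$ close to $a$, and a large $R$ exceeding every $|\bar s_i|$ on $\{\ell\ge a\}$. Set
\[
\K_0=\{\ell\ge a'\}\times\{\max_i|\Delta_i|\le R\},\qquad\K=\{\ell\ge a\}\times\{\max_i|\Delta_i|\le R+1\}.
\]
These are compact subsets of $\X$ because $\rho>0$. The set $\K_0$ lies in the interior of $\K$ and contains $x_0$ with probability at least $1-\eps$. The field $h$ points strictly inward on the boundary of $\K_0$. The flow therefore preserves $\K_0$, and at times in $[1/2,2]$ it maps $\K_0$ into a compact subset of its interior.

If window $j$ starts in $\K_0$, the discrete Gronwall inequality bounds the distance from the iterates to this flow by $C(e_j+\gamma_1)$, up to and including time $\tau$. For $\sigma$ small, the iterates thus remain in $\K$ and finish the window in $\K_0$. Induction on $j$ gives $\tau=\infty$.
\end{proof}

\subsection{The counterexamples}\label{sec:p4}

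\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The update is $\theta_k=\theta_{k-1}+\gamma_k(z_k-2\theta_{k-1})$.

1. For a rational $\theta_0\in(-1/2,1/2)$ and signs $z_1,z_2,\dots$, define polynomials with rational coefficients by
\[
Q_0=\theta_0,\qquad Q_k(u)=Q_{k-1}(u)+\frac uk\big(z_k-2Q_{k-1}(u)\big).
\]
Then $\theta_k=Q_k(1/\pi)$. For $k\ge1$, $Q_k$ has degree exactly $k$ and $Q_k(k/2)=z_k/2$. Since $\pi$ is transcendental, the number $\theta_k$ determines $Q_k$, and hence $k$ and $z_k$. Let $\mathcal C$ be the countable set of all such numbers with $k\ge1$ and $z_k=1$. Set $\kappa=1/2$ on $\mathcal C$ and $\kappa=1$ elsewhere.

Theorem~\ref{th:gap}.1 applies on $\K=[-1/2,1/2]$, with the strictly decreasing mean field $\tanh\theta-2\theta$. Thus $\theta_k\to0$ almost surely, from almost every $\theta_0$.

From a rational $\theta_0$, we have $\theta_k\in\mathcal C$ exactly when $z_k=1$, for $k\ge1$. After its first iteration, the run therefore has the law of \eqref{eq:sgd} with the two-state kernel
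\[
\widetilde\Pi_\theta(-1,1)=p_\theta(1),\qquad\widetilde\Pi_\theta(1,-1)=p_\theta(-1)/2 .
\]
This kernel has positive entries that are smooth in $\theta$, and its invariant law has mean $\tanh(\theta+\frac12\log2)$. The classical convergence theorem for bounded iterates and smooth, uniformly ergodic kernels applies (Benveniste, M\'etivier and Priouret, 1990, Part II). It gives almost sure convergence to the unique zero $\theta^\dagger$ of the strictly decreasing mean field $\tanh(\theta+\frac12\log2)-2\theta$. This field equals $1/3$ at $0$, so $\theta^\dagger>0$.

2. On the path with $z_k\equiv1$, we have $1/2-\theta_k=(1/2-\theta_0)\prod_{l\le k}(1-2\gamma_l)$. This is positive and tends to zero, uniformly in $\theta_0\in[-1/4,1/4]$. For $j\ge0$, let $n_j\ge1$ bound the number of visits of these paths to $(1/2-2^{-j},\,1/2-2^{-j-1}]$. Set $\kappa=\eps2^{-j-1}/n_j$ on that interval, and $\kappa=1$ outside all of them. The probability that $z_k$ ever leaves $1$ is at most the sum of $\kappa(\theta_k)$ along the path, which is at most $\eps$.
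\end{proof}

\end{document}
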